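\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\Ch}{\mathrm{Ch}}

\begin{document}

\title{Nested Chebyshev Inertial Iteration: Almost Nesterov's Rate without Momentum for Highly Smooth Convex Problems in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chebyshev inertial iteration of Wadayama and Takabe speeds up a fixed-point iteration with predetermined relaxation factors, but its guarantee is only local. We present a nested version for which almost the same acceleration holds globally. We assume that the residual $x-f(x)$ is the gradient of a convex function on $\R^n$ with $d\ge3$ bounded derivatives. For fixed $n$, $d$ and $\epsilon>0$, and every sufficiently large horizon $N$, we construct $N$ positive factors that reduce the residual and the objective gap to $O(N^{-2+2/d+\epsilon})$, uniformly on this class. Hence, in every fixed dimension, the optimal exponent of gradient descent with predetermined stepsizes tends to Nesterov's exponent $2$ as the smoothness grows. The best exponent previously available for such stepsizes was the silver exponent $1.2716$. The result also gives periodic factors for contractions with symmetric Jacobian, and it covers ISTA with a smooth shrinkage function. The required horizon depends on the dimension and is very large.
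\end{abstract}

\section{Introduction}

The simplest way to accelerate a fixed-point iteration $x^{(k+1)}=f(x^{(k)})$ on $\R^n$ is the \emph{inertial iteration}
\begin{equation}\label{iter}
x^{(k+1)}=x^{(k)}+\omega_k\left(f(x^{(k)})-x^{(k)}\right),
\end{equation}
where the factors $\omega_k$ are fixed in advance. Despite its name, it has no momentum term and stores nothing besides the current point. When $x-f(x)=\nabla\Phi(x)$, it is gradient descent on $\Phi$ with stepsizes $\omega_k$.

For convex quadratic $\Phi$, factors derived from Chebyshev roots give the rate $N^{-2}$ after $N$ iterations. With condition number $\kappa$, they halve the error in $O(\sqrt\kappa)$ iterations \cite{Young}. Wadayama and Takabe \cite{WT} observed that the latter rate carries over to nonlinear maps in the limit of a vanishing initial error. On the basis of experiments with smooth maps, such as $\tanh(Ax)$ and ISTA with softplus shrinkage, they suggested that the method could replace Nesterov's method \cite{Nesterov} and FISTA \cite{FISTA}.

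What is known globally speaks against this suggestion. The plain Chebyshev factors can fail to converge on non-quadratic convex functions \cite{AGZ}. If only the gradient is Lipschitz and the dimension is unrestricted, the best rate of any predetermined factors is the silver rate $N^{-\log_2(1+\sqrt2)}\approx N^{-1.2716}$ \cite{AP,YL,JH}.

In this paper we show that the suggestion is nevertheless correct, at the level of exponents, for smooth convex problems in a fixed dimension. We introduce the \emph{nested Chebyshev inertial iteration} and prove the following.
\begin{itemize}
\item If $\Phi$ is convex on $\R^n$ and has $d\ge3$ bounded derivatives, the residual is $O(N^{-2+2/d+\epsilon})$ for all horizons $N\ge N_0(n,d,\epsilon)$ (Theorem \ref{main}).
\item There are factors, depending only on $N$ and $\epsilon$, that achieve $N^{-2+\epsilon}$ for every $C^\infty$ convex function with a minimizer and every initial point, once $N$ is large enough for that problem (Corollary \ref{univ}).
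\item Under strong convexity, a period of length $O(\kappa^{1/2+1/(2d-2)+\epsilon})$ halves the error, with a constant depending on $n,d,\epsilon$. The initial error need not be small (Corollary \ref{contr}).
\end{itemize}
No predetermined factors beat $N^{-2}$ in the worst case, even for quadratics in one variable.

Linearization cannot prove these results. For $\Phi(x)=x^4$, a factor $\omega$ meets a nonlinearity of order one at the amplitude $\omega^{-1/2}$, and long steps can drive such a disturbance to larger amplitudes. Our proof rests on the fact that, in fixed dimension, a convex polynomial differs from a constrained quadratic only on a bounded number of amplitude scales. We combine this with an induction on the dimension.

\section{Nested Chebyshev Inertial Iterations}

\subsection{Inertial iteration}

Let $J(x)$ be the Jacobian of $f$. The local theory of \cite{WT} asks that $I-J$ have real positive eigenvalues at the fixed point. As a global counterpart, we assume that $I-J(x)$ is symmetric and positive semidefinite for all $x$. Equivalently, $x-f(x)=\nabla\Phi(x)$ for a convex function $\Phi$.

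Norms are Euclidean norms and the induced operator norms, and $\Ball(x,\rho)$ is a closed ball. Let $\mathcal S_{n,d}(L,R)$ be the set of pairs $(\Phi,x^{(0)})$ such that $\Phi:\R^n\to\R$ is convex and $C^d$, has a minimizer $x^*$ with $\|x^{(0)}-x^*\|\le R$, and satisfies
\begin{equation}
R^{j-2}\|\nabla^j\Phi(x)\|\le L\qquad (2\le j\le d,\ x\in\Ball(x^*,3R)).
\end{equation}
Every convex $C^d$ function with a minimizer, together with any initial point, belongs to such a class.

We fix $n$, $d\ge3$ and a prime $m\ge5$, and let $\beta$ be the integer $2(m^2+2)/3$. The letter $C$ denotes constants that depend only on $n,d,m$.

\subsection{Spectral condition}

A \emph{word} is a finite sequence $W=(\omega_0,\ldots,\omega_{N-1})$ of positive factors. Its size is $|W|=N$, its \emph{time} is $\sum_k\omega_k$, and its polynomial is $p_W(\lambda)=\prod_k(1-\omega_k\lambda)$. Juxtaposition and powers denote concatenation. A word with time $\tau$ is \emph{damping} if
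\begin{equation}
|p_W(\lambda)|\le (1+\tau\lambda)^{-1}\qquad(0\le\lambda\le1).
\end{equation}
The word $(1)$ is damping, and so is any concatenation of damping words. For $W$ with time $\tau$, define
\begin{equation}
\Ch(W):=W^2\,h_1\,W^2\,h_2\cdots h_{m-1}\,W^2,\qquad h_j:=2\tau\cot^2(j\pi/m).
\end{equation}

\begin{lemma}\label{join}
The word $\Ch(W)$ has time $\beta\tau$ and size at most $3m|W|$. It is damping if $W$ is.
\end{lemma}

All proofs are given in the Appendix. Since $\ln(3m)/\ln\beta\to1/2$ as $m\to\infty$, iterating $\Ch$ gives almost the Chebyshev rate on linear problems.

\subsection{Nested Chebyshev inertial factors}

For nonlinear problems we insert \emph{ramps}, in which each block is much shorter than the time already elapsed. There is one family of ramps for each $r=1,\ldots,n$.

Let $t$ be a large parameter. All statements that involve $t$ are asserted for $t\ge t_0(n,d,m)$. We write $X\lll Y$ if, for each fixed $c$, we have $X^c\le Y$ for large $t$. For $r\ge1$, let $p_r$ and $b_r$ be the least powers of two that exceed $(\ln t)^{1-4^{-r}}$ and $(\ln t)^{1-4^{-r}/2}$, respectively. Put $b_0=1$ and
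\begin{equation}
P_r=\beta^{p_r},\quad M_r=\beta^{b_r},\quad K_r=\exp\left((\ln t)^{1-4^{-r}/3}\right),\quad Z=K_{n+1}.
\end{equation}
We use only that $b_{r-1}$ divides $b_r$ and that
\begin{equation}\label{hier}
\ln t\lll K_{r-1}\lll P_r\lll M_r\lll K_r\lll Z\lll t,\qquad P_r^{\ln t/\ln M_r}\le M_r^C\qquad(1\le r\le n).
\end{equation}

The \emph{rank} of an integer $l\ge0$ is the largest $r\le n$ such that $b_r$ divides $l$. For $0\le r\le n$, define words $U_r(l)$ as follows. Put $U_r(0)=(1)$. For $l\ge1$, let $q=\max(r,\mathrm{rank}(l))$ and
\begin{equation}\label{words}
U_r(l):=\begin{cases}
\Ch(U_0(l-1)),&q=0,\\
U_q(l-1)\,U_{q-1}(l')^{(\beta-1)\beta^{l-1-l'}},&q\ge1,
\end{cases}
\qquad l':=\max\left(l-1-p_q,\ b_q\left\lfloor\tfrac{l-1}{b_q}\right\rfloor\right).
\end{equation}
By Lemma \ref{join}, $U_r(l)$ is damping and has time $\beta^l$. Let $\Cl_r$ be the set of concatenations of words $U_q(l)$ with $q\ge r$. Thus $\Cl_n\subset\cdots\subset\Cl_0$.

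\begin{lemma}\label{comb}
Let $W\in\Cl_r$ have time $\tau$.
\begin{itemize}
\item[(a)] If $\beta^l\le t$, then $|U_n(l)|\le t^{o(1)}(3m)^l$.
\item[(b)] Every contiguous subword $W'$ of $W$ satisfies $|p_{W'}(\lambda)|\le C(1+\tau\lambda)$ on $[0,1]$.
\item[(c)] If $r\ge1$, then $W$ can be cut into pieces from $\Cl_{r-1}$ whose times satisfy $s_i/P_r\le\tau_i\le5s_i/P_r$, where $s_i=P_r+\tau_0+\cdots+\tau_{i-1}$.
\item[(d)] Let $1\le\sigma\le\tau/2$ be a power of $M_r$. Then $W$ can be cut into single factors and pieces from $\Cl_r$ with times in $[\sigma/2,2\sigma]$. Each single factor, and also the end of $W$, is immediately preceded by two pieces.
\end{itemize}
\end{lemma}

Put $H=\lceil Zt^{1/(d-2)}\rceil$, and let $\bar l$ be the largest integer with $\beta^{\bar l}\le t/Z$. Up to a common scaling, the \emph{nested Chebyshev inertial factors} are
\begin{equation}\label{schedule}
(1)^{2H}\,U_n(0)^H\,U_n(1)^H\cdots U_n(\bar l)^H .
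\end{equation}

\subsection{Nonlinear stability}

Let $\mathcal F$ be the set of convex $C^d$ functions $\Psi$ on a Euclidean space of dimension at most $n$ with
\begin{equation}
\|\nabla^2\Psi\|\le1/Z,\qquad\|\nabla^d\Psi\|\le\xi:=1/(Zt).
\end{equation}
Every problem can be rescaled to this class. Write $D_z(v)=\Psi(z+v)-\Psi(z)-\langle\nabla\Psi(z),v\rangle$. The \emph{proximal point} $z$ of $x$ for time $\tau$ minimizes $\Psi(\cdot)+\|\cdot-x\|^2/(2\tau)$. The \emph{slope} is $G_\tau(\Psi,x):=\|x-z\|/\tau=\|\nabla\Psi(z)\|$.

The next lemma replaces linearization. It finds an amplitude at which every direction is either quadratic or very stiff.

\begin{lemma}\label{scale}
There is a constant $c_1$ with the following property. Let $\Psi\in\mathcal F$, let $z$ be any point, and let $1\le\tau\le t$, $c_1\le\Lambda\le\sqrt Z$ and $0<\rho_0\le\Lambda^{-c_1}$. Then there are $\rho_*\in[\rho_0,\Lambda^{c_1}\rho_0]$ and a symmetric matrix $0\preceq A\preceq(\Lambda/\tau)I$ such that, for $\|x\|\le\rho_*$,
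\begin{equation}
D_z(x)\ge\tfrac12x^TAx-\rho_*^2/(\Lambda\tau).
\end{equation}
If moreover $x$ is in the span of the eigenvectors with eigenvalues less than $\Lambda/\tau$, then $D_z(x)\le\frac12x^TAx+\rho_*^2/(\Lambda\tau)$.
\end{lemma}

If $\Psi$ is almost linear in some direction, the iterate drifts in that direction, and the other coordinates see a slowly changing function of fewer variables. We therefore allow the function to change. A \emph{run} along $W=(\omega_0,\ldots,\omega_{N-1})$ consists of $\Psi_0,\ldots,\Psi_N\in\mathcal F$ on a common space and points
\begin{equation}
x_{k+1}=x_k-\omega_kg_k,\qquad g_k=\nabla\Psi_k(x_k).
\end{equation}
Its length is $\len=\sum_{k<N}\omega_k\|g_k\|$. It is \emph{$(\delta,\gamma)$-slow} on a ball $\Omega$ of radius $\rho\le1$ if, for all $k<N$ and $w\in\Omega$,
\begin{equation}\label{slow}
|\Psi_{k+1}(w)-\Psi_k(w)|\le\omega_k(\delta\|g_k\|+\gamma)\left(\delta\,\frac{\Psi_k(w)-\min_\Omega\Psi_k}{\rho}+\gamma\right).
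\end{equation}

During a ramp, the preceding descent always exhibits an almost linear direction, unless the gradient is already tiny. In the first case the dimension drops. In the second case, Lemma \ref{scale} supplies an amplitude that the iterates cannot exceed. This leads to the following result.

\begin{theorem}\label{stab}
Let $0\le r\le n$ and $K=K_r$. Consider a run in dimension at most $r$ along a word in $\Cl_r$ with time $\tau\le t$, and put $G=G_\tau(\Psi_0,x_0)$. If the run is $(1/K,\gamma)$-slow on a ball containing $\Ball(x_0,K\tau(G+\gamma))$, then
\begin{equation}
\len\le K\tau(G+\gamma),\qquad\|g_N\|\le K(G+\gamma),\qquad\Psi_N(x_N)\le\Psi_0(x_0)-\frac{\tau G^2}{K}+K\tau\gamma^2 .
\end{equation}
\end{theorem}

Up to factors $t^{o(1)}$, the explicit word $U_n(l)$ thus acts like one implicit step of size $\beta^l$.

\subsection{Acceleration of convergence}

Theorem \ref{stab} controls one block of (\ref{schedule}). A comparison with the gradient flow controls the whole sequence.

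\begin{theorem}\label{main}
For all $n\ge1$, $d\ge3$ and $\epsilon>0$ there is $N_0$ with the following property. For every $N\ge N_0$ there are positive numbers $\bar\omega_0,\ldots,\bar\omega_{N-1}$ such that, for all $L,R>0$ and $(\Phi,x^{(0)})\in\mathcal S_{n,d}(L,R)$, the iteration (\ref{iter}) with $\omega_k=\bar\omega_k/L$ stays in $\Ball(x^*,2R)$ and satisfies
\begin{equation}
\|x^{(N)}-f(x^{(N)})\|\le LR\,N^{-2+2/d+\epsilon},\qquad\Phi(x^{(N)})-\Phi(x^*)\le2LR^2N^{-2+2/d+\epsilon}.
\end{equation}
\end{theorem}

Conversely, apply Markov's inequality on $[0,1]$ to $\lambda p_W(\lambda)$ and to $\lambda p_W(\lambda)^2$, both of which have derivative $1$ at $0$. It follows that any $N$ factors have worst-case residual and gap $\Omega(N^{-2})$ on the functions $\lambda x^2/2$ with $x^{(0)}=1$. So the optimal exponent on $\mathcal S_{n,d}(L,R)$ lies in $[2-2/d,\,2]$.

The factors can be made independent of the dimension and of all problem constants.

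\begin{corollary}\label{univ}
For each $\epsilon>0$ there are words $W_N$ of size $N$, depending only on $\epsilon$ and $N$, with the following property. For every $n$, every convex $C^\infty$ function on $\R^n$ with a minimizer, and every initial point, the residual and the gap after $W_N$ are at most $N^{-2+\epsilon}$ for all sufficiently large $N$.
\end{corollary}

For contractions we obtain a global counterpart of \cite[Theorem 1]{WT}.

\begin{corollary}\label{contr}
Let $d\ge3$, $\epsilon>0$, $L>0$ and $\kappa\ge1$. There are periodic positive factors with period $T\le C(n,d,\epsilon)\,\kappa^{1/2+1/(2d-2)+\epsilon}$ such that
\begin{equation}
\|x^{(\ell T)}-x^*\|\le2^{-\ell}\|x^{(0)}-x^*\|\qquad(\ell=1,2,\ldots)
\end{equation}
for all $(\Phi,x^{(0)})\in\mathcal S_{n,d}(L,R)$ with $I-J(x)\succeq(L/\kappa)I$ everywhere.
\end{corollary}

\section{Proximal Iteration}

The main nonlinear examples of \cite{WT} have the form $f(x)=g(Ax+b)$, with $g$ applied componentwise. Their Jacobians are not symmetric. However, (\ref{iter}) commutes with linear changes of variables, and this brings them within Theorem \ref{main}.

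\begin{theorem}\label{prox}
Let $A\in\R^{n\times n}$ be symmetric with $0\preceq A\preceq I$, and let $g\in C^{d-1}(\R)$ satisfy $0\le g'\le1$. Assume that $f(x)=g(Ax+b)$ has a fixed point within distance $R$ of $x^{(0)}$. Let $L\ge1$ satisfy $R^{j-1}\sup|g^{(j)}|\le L$ for $2\le j<d$. For $N\ge N_0$ and the factors of Theorem \ref{main}, the point $\hat x=f(x^{(N)})$ satisfies
\begin{equation}
\|\hat x-f(\hat x)\|\le LR\,N^{-2+2/d+\epsilon}.
\end{equation}
\end{theorem}

The assumptions on $g$ hold for every $d$ when $g=\tanh$. They also hold for the smooth shrinkage function $g(x)=s(x-\theta)-s(-x-\theta)$, where $s$ is a softplus function and $\theta>0$. In each fixed dimension, predetermined relaxation alone therefore gives this version of ISTA the residual $O(N^{-2+\epsilon})$.

\section{Related Works}

Chebyshev stepsizes for linear problems are classical \cite{Young}. Stable orderings were found by Lebedev and Finogenov \cite{LF}, and their response to additive errors was analyzed in \cite{AGZ}. The recursive alternation of long steps and damping blocks appears in telescopic projective integration \cite{GK} and in \cite{Kelner}. Our operation $\Ch$ is a variant of this idea.

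For convex functions with Lipschitz gradient, Altschuler and Parrilo \cite{AP} obtained the silver rate; see also \cite{GSW,ZJ}. Ye and Liu \cite{YL} and Jeong and Hong \cite{JH} proved its optimality. Their lower bounds restrict neither the dimension nor the higher derivatives, so they do not conflict with Theorem \ref{main}. As far as we know, no better exponent for deterministic predetermined stepsizes has been published for the classes $\mathcal S_{n,d}$ with general $n$.

The closest work is that of Liu, Zeng and Zhang \cite{LZZ}. They assume a Lipschitz Hessian, and they select and clip Chebyshev blocks adaptively. For convex functions they obtain the gap $N^{-4/3}$, up to logarithms and independently of the dimension. The case $d=3$ of Theorem \ref{main} has the same exponent. Their blocks are short enough that the Hessian is nearly constant on each. For $d\ge4$ our blocks are longer than this, which is why Theorem \ref{stab} is needed. Random stepsizes attain the Chebyshev rate asymptotically on separable strongly convex functions \cite{APr}.

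The doubling estimates for convex polynomials used below are of a type familiar from harmonic analysis \cite{BNW}. The symmetrization behind Theorem \ref{prox} is known from the theory of envelope functions \cite{GF}.

\section{Conclusion}

For smooth convex problems in a fixed dimension, predetermined inertial factors give global convergence with an exponent that tends to $2$ as the smoothness grows. The theorem is asymptotic. Its threshold $N_0$ grows very rapidly with $n$, the factors depend on the horizon, and we do not propose (\ref{schedule}) as a practical algorithm. We have not determined the optimal exponent for finite $d$, nor whether a bound uniform in $n$ is possible.

\appendix

\subsection{Proof of Lemma \ref{join}}

The size bound is clear. The time follows from $\sum_{j=1}^{m-1}\cot^2(j\pi/m)=(m-1)(m-2)/3$. Put $s=2\tau\lambda=\tan^2\theta$ with $0<\theta<\pi/2$. Then $p_W^2\le1/(1+s)$. Factoring $\mathrm{Im}(1+i\tan\theta)^m$ gives
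\[
|p_{\Ch(W)}(\lambda)|\le\frac{\prod_{j=1}^{m-1}(1-s\cot^2(j\pi/m))}{(1+s)^m}=\frac{\sin^2m\theta}{m^2\tan^2\theta}.
\]
This is at most $1/(1+\beta s/2)$ if $m^2\csc^2m\theta\ge\csc^2\theta+(m^2-1)/3$. For $\theta\ge\pi/m$, the right side of this condition is at most $m^2$. For $\theta<\pi/m$, use $m^2\csc^2m\theta=\sum_{j=0}^{m-1}\csc^2(\theta+j\pi/m)$. The sum over $j\ge1$ is even and convex in $\theta$, and it equals $(m^2-1)/3$ at $0$.

\subsection{Proof of Lemma \ref{comb}}

(a) Let $\Pi_r=\prod_{1\le q\le r}\beta P_q$ and $c(l)=\max_{i\le l}|U_0(i)|/(3m)^i$. We claim that $|U_r(l)|\le\Pi_rc(l)(3m)^l$, and that $c(l)$ can be replaced by $c(l-1)$ if $l\ge1$ and $r\ge\mathrm{rank}(l)$. If $r\le\mathrm{rank}(l)$, then $U_r(l)=U_0(l)$, which gives the first claim. If $r\ge\mathrm{rank}(l)$, both follow by induction on $l$, because the exponent in (\ref{words}) is at most $\beta P_q$. Hence $c(l)\le\Pi_{\mathrm{rank}(l)}c(l-1)$. By (\ref{hier}), $c(l)\le\prod_{r\ge1}\Pi_r^{\ln t/\ln M_r}=t^{o(1)}$.

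(b) Call a new factor $h_j$ of $\Ch(U_0(l))$, together with an adjacent $U_0(l)^2$, a pair of level $l$. Its polynomial is bounded by $|1-h_j\lambda|/(1+\beta^l\lambda)^2$. This is at most $m^2$, and it is at most $1$ unless $m^{-2}\le\beta^l\lambda\le m^2$. For each $\lambda$, at most $C$ levels are exceptional.

Unfolding (\ref{words}), every prefix or suffix of a word $U_q(l)$ consists of damping words and at most $m$ pairs of each level. Its polynomial is therefore bounded by $C$. For a general subword, unfold until it no longer lies in a single constituent. It then consists of a suffix, a prefix, damping words, at most $m$ pairs and at most one further factor. The last contributes at most $1+\tau\lambda$.

(c) First, $W$ can be cut into words from $\Cl_{r-1}$, each with time at most $\max(1,s/P_r)$, where $s$ is the preceding time. It suffices to show this for $U_q(l)$ with $q\ge\max(r,\mathrm{rank}(l))$, by induction on $l$. If $l'=l-1-p_q$, the copies of $U_{q-1}(l')$ already qualify. Otherwise $b_q$ divides $l'$, so $U_{q-1}(l')=U_q(l')$ and the induction hypothesis applies.

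Now group these words, closing group $i$ once its time reaches $s_i/P_r$. Its time is then at most $3s_i/P_r$. Merge any remainder into the last group.

(d) Let $\sigma=\beta^j$. We claim that for $l\ge j$ and every $q$, the word $U_q(l)$ can be cut into single factors and words from $\Cl_r$ with times at most $\sigma$. Moreover, each single factor has such words of total time at least $2\sigma$ on either side.

For $l=j$ this holds because $\mathrm{rank}(j)\ge r$. For $l>j$ it follows from (\ref{words}) by induction, except when $l'<j$. In that case, with $q$ as in (\ref{words}), $b_q$ does not divide $j$. So $q>r$ and $U_{q-1}(l')\in\Cl_r$, and the claim follows again.

The claim passes to $W$. Between single factors, close a group once its time reaches $\sigma/2$, and merge the remainder into the last group. All groups have time less than $2\sigma$, so each stretch contains at least two.

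\subsection{Basic estimates}

\emph{Doubling.} Let $\Psi\in\mathcal F$, $D=D_z$ and $\|u\|,\|v\|\le C$. For $|s|\le2$, the function $D(su)$ differs from its Taylor polynomial of degree $d-1$ by at most $C\xi s^2\|u\|^2$. Since $0\le D(su)\le D(u)$ on $[0,1]$, all Taylor coefficients are $O(D(u)+\xi\|u\|^2)$. With convexity this gives
\begin{align}
D(su)&\le Cs^2\left(D(u)+\xi\|u\|^2\right)\qquad(|s|\le2),\label{P1}\\
D(u+v)&\le C\left(D(u)+D(v)+\xi\|u\|^2+\xi\|v\|^2\right).\label{P2}
\end{align}

\emph{Slopes.} We use three standard facts. The product $\tau G_\tau$ is nondecreasing in $\tau$. For all $y$, $G_\tau(\Psi,x)\le\|\nabla\Psi(y)\|+\|x-y\|/\tau$. The proximal point satisfies $\Psi(z)\le\Psi(x)-\tau G_\tau^2$. Further, with $\varrho=\|x-y\|+\tau\Gamma+\sqrt{\tau e}$,
\begin{equation}\label{loc}
\Psi(w)\ge\Psi(y)-\Gamma\|w-y\|-e\ \text{ on }\Ball(x,4\varrho)\quad\Longrightarrow\quad\tau G_\tau(\Psi,x)\le4\varrho .
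\end{equation}
Indeed, the proximal objective is larger on the boundary of this ball than at $y$.

\emph{Slow variation.} Let (\ref{slow}) hold with $\delta\le1/4$. Put $\theta_k=\omega_k(\delta\|g_k\|+\gamma)$ and $\Theta_{jk}=\sum_{j\le i<k}\theta_i$. Consider a stretch of the run on which $\sum\theta_i\le\rho$. For indices $j\le k$ and $l$ in this stretch, and for $z,w\in\Omega$,
\begin{equation}\label{var}
|\Psi_k(w)-\Psi_j(w)|\le C\Theta_{jk}\left(\delta D_z(w-z)/\rho+\delta\|\nabla\Psi_l(z)\|+\gamma\right),
\end{equation}
where $D_z$ belongs to $\Psi_l$. To see this, let $\hat\Psi_k(w)$ be the last factor in (\ref{slow}). In one step $\min_\Omega\Psi_k$ changes by at most $\theta_k\gamma$, so $|\hat\Psi_{k+1}-\hat\Psi_k|\le(2\delta\theta_k/\rho)\hat\Psi_k$. Thus all $\hat\Psi_k$ in the stretch are comparable to $\hat\Psi_l$. Summing (\ref{slow}) gives (\ref{var}).

\subsection{Proof of Lemma \ref{scale}}

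After multiplying $D=D_z$ by $\tau$, we may take $\tau=1$ and $\xi\le1/Z$. Let $A_0=\nabla^2D(0)$ and $|x|^2=x^TA_0x+\|x\|^2$. The coefficient bound above gives $|x|^2\le C(D(x)+\|x\|^2)$ for $\|x\|\le1$. Put
\[
S=\Lambda^{10n+3},\qquad S_1=\Lambda S^{d^2},\qquad\lambda_i=\Lambda^{10i},\qquad\varrho_i=S_1^{2(n+1-i)}\rho_0\qquad(0\le i\le n+1).
\]
For large $c_1$ we have $\varrho_0\le\Lambda^{c_1}\rho_0\le1$.

Let $n_i$ be the largest dimension of a subspace on which $D(y)\le\lambda_i|y|^2$ whenever $|y|\le\varrho_i$. It is nondecreasing in $i$, so $n_i=n_{i+1}$ for some $i\le n$. Let $Y$ be a subspace that attains $n_i$, and put $\rho_*=\varrho_i/S_1$. If $w$ is $|\cdot|$-orthogonal to $Y$ and $\varrho_{i+1}\le|w|\le1$, then
\begin{equation}\label{offY}
D(w)\ge\lambda_{i+1}|w|^2/C .
\end{equation}
Otherwise (\ref{P1}) and (\ref{P2}), applied on $Y+\R w$, would give $n_{i+1}>n_i$.

On $Y$, let $A$ be the Euclidean compression of $A_0$, with its eigenvalues truncated at $\Lambda$. On the Euclidean complement of $Y$, let $A=\Lambda I$.

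Let $\|x\|\le\rho_*$. For the lower bound we may assume $D(x)\le\Lambda\rho_*^2$, so that $|x|^2\le C\Lambda\rho_*^2$. Write $x=y+w$, with $y\in Y$ and $w$ $|\cdot|$-orthogonal to $Y$. Put $E=\lambda_i\Lambda\rho_*^2$. Then $D(y),D(w)\le CE$, and (\ref{offY}) gives $|w|^2\le C\Lambda^{-9}\rho_*^2$.

Let $\sum_{j+l<d}c_{jl}\alpha^j\zeta^l$ be the Taylor polynomial of $\phi(\alpha,\zeta)=D(\alpha y+\zeta w)$. Consider the box $|\alpha|\le S^{d^2}$, $|\zeta|\le S^{2d}$. There $D(\alpha y)\le CES^{2d^2}$ by the choice of $Y$, and $D(\zeta w)\le CES^{2d^2}$ by the coefficient bound. By (\ref{P2}), both $\phi$ and its Taylor polynomial are $O(ES^{2d^2})$ on the box. Hence
\[
|c_{jl}|\le CES^{-2d}\qquad\text{for }j\ge2,\ (j,l)\ne(2,0).
\]
Also $|c_{0l}|\le CE$. Convexity gives $\partial_\zeta^2\phi(\pm S,\zeta)\ge0$ for $|\zeta|\le1$. Using both signs, we get $|c_{1l}|\le CE/S$ for $l\ge2$. Finally, $c_{10}=0$ and $|c_{11}|\le|y||w|\le C\Lambda^{-4}\rho_*^2$. Therefore
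\[
D(x)\ge D(w)+\tfrac12y^TA_0y-C\Lambda^{-2}\rho_*^2\ge\tfrac12x^TAx-C\Lambda^{-2}\rho_*^2 .
\]
In the upper bound, $x\in Y$ and $x^TAx=x^TA_0x\le\Lambda\rho_*^2$. The estimate of $c_{j0}$, with $w=0$, gives $D(x)\le\frac12x^TAx+C\Lambda^{-2}\rho_*^2$.

\subsection{Removing a flat subspace}

Superscripts $V$ and $\perp$ denote components in $V$ and $V^\perp$.

\begin{lemma}\label{flat}
Assume Theorem \ref{stab} for $r-1$. Put $\bar K=K_{r-1}$ and let $1/K_r\le\eta\le\bar K^{-2}$. Consider a run in dimension at most $r$ along a word in $\Cl_{r-1}$ with time $\tau\le t$. Let $z$ and $G$ be the proximal point and slope of $x_0$ for $\Psi_0$. Let $\Gamma\ge G$ be positive and put $a=\tau\Gamma$. Suppose that the run is $(\eta^2,\eta^2\Gamma)$-slow on a ball containing $\Ball(x_0,\eta^{-5}a)$. Suppose also that a subspace $V\ne\{0\}$ is flat for $\Psi_0$:
\begin{equation}\label{flatness}
D_z(v)\le\tau\Gamma^2\qquad(v\in V,\ \|v\|\le\eta^{-4}\tau\Gamma).
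\end{equation}
Let $G'$ be the slope at $x_0$ of the restriction of $\Psi_0$ to $x_0+V^\perp$. Then
\begin{itemize}
\item[(a)] $\sum_k\omega_k\|g_k^\perp\|\le\bar K\tau(G'+\eta\Gamma)$ and $\|g_N^\perp\|\le\bar K(G'+\eta\Gamma)$;
\item[(b)] $\len\le C\bar K\tau\Gamma$ and $\|g_N\|\le C\bar K\Gamma$;
\item[(c)] $\Psi_N(x_N)\le\Psi_0(x_0)-\tau G^2/(C\bar K)+C\bar K\eta^2\tau\Gamma^2$.
\end{itemize}
\end{lemma}

\emph{Proof.} Take $z=0$ and $\Psi_0(0)=0$. Put $D=D_z$, $c=\nabla\Psi_0(0)^V$, $\rho'=a/\eta$ and $\mathcal E(x)=D(x)+\rho'\Gamma$. Write $x_k=u_k+w_k$ with $u_k\in V$ and $w_k\in V^\perp$. Let $N'\le N$ be the last index at which the accumulated length is at most $\rho'/2$, and let $k\le N'$. Then $\|x_k\|\le\rho'$, and (\ref{var}) gives $|\Psi_k-\Psi_0|\le C\eta^4\mathcal E$ on $\Omega$.

Let $w\in\Omega':=V^\perp\cap\Ball(0,\rho')$. For $u\in V$ with $\|u\|\le\eta^{-3}\rho'$, the quantities $\mathcal E(u+w)$ and $\mathcal E(w)$ are comparable by (\ref{P1}), (\ref{P2}) and (\ref{flatness}). So the convex function $u\mapsto\Psi_k(u+w)-\langle c,u\rangle$ is $O(\mathcal E(w))$ on this ball. Hence
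\begin{equation}\label{drift}
\|\nabla\Psi_k(u+w)^V-c\|\le C\eta^3\mathcal E(w)/\rho'\qquad(\|u\|\le\rho').
\end{equation}

Define $\Psi_k'(w)=\Psi_k(u_k+w)-\langle c,u_k\rangle$ on $V^\perp$. These functions lie in $\mathcal F$, and $\nabla\Psi'_k(w_k)=g_k^\perp$. On $\Omega'$ we have $\Psi_k'(w)\ge\mathcal E(w)/C-C\rho'\Gamma$, and $\Psi_k'(0)\le C\rho'\Gamma$. Therefore
\[
\mathcal E(w)\le C\left(\Psi_k'(w)-\min\nolimits_{\Omega'}\Psi_k'+\rho'\Gamma\right),\qquad\mathcal E(w_k)\le C\rho'(\|g_k^\perp\|+\Gamma).
\]
With (\ref{drift}) this gives
\begin{equation}\label{gV}
\|g_k^V-c\|\le C\eta^3(\|g_k^\perp\|+\Gamma).
\end{equation}
For $k<N'$, bound the change of $\Psi_k$ by (\ref{var}), and the effect of the change of $u_k$ by (\ref{drift}). We obtain
\[
|\Psi'_{k+1}(w)-\Psi'_k(w)|\le C\eta^3\omega_k(\|g_k^\perp\|+\Gamma)\,\mathcal E(w)/\rho' .
\]

Continue the reduced run beyond $N'$ with the fixed function $\Psi'_{N'}$. It is then $(\eta,\eta\Gamma)$-slow on $\Omega'$. Since $\Psi_0'(w)\ge\Psi_0'(0)-\Gamma\|w\|-a\Gamma$, (\ref{loc}) gives $G'\le C\Gamma$. So Theorem \ref{stab} for $r-1$ applies to it. By (\ref{gV}), the original run has length at most $C\bar Ka<\rho'/2$ up to index $\min(N'+1,N)$. Thus $N'=N$, and (a) and (b) follow.

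The descent of the reduced run and (\ref{gV}) give
\[
\Psi_N(x_N)-\Psi_0(x_0)=\Psi'_N(w_N)-\Psi'_0(w_0)+\langle c,u_N-u_0\rangle\le-\tau G'^2/\bar K-\tau\|c\|^2+C\bar K\eta^2\tau\Gamma^2 .
\]
As $x_0=\tau\nabla\Psi_0(0)$, we have $G^2=\|c\|^2+\|w_0\|^2/\tau^2$. By (\ref{drift}), $|\Psi_0'-\Psi_0|\le C\eta^4\mathcal E$ on $\Omega'$. Let $w'$ be the proximal point of $w_0$ for $\Psi_0'$. Comparing its proximal objective with that of $0$ gives $D(w')+\|w'\|^2/(2\tau)\le C\eta^4\mathcal E(w')$. So $\|w'\|^2\le C\eta^3a^2$ and $\|w_0\|\le\tau G'+C\eta^{3/2}a$. This proves (c).

\subsection{Proof of Theorem \ref{stab}}

The case of dimension $0$ is immediate from (\ref{slow}), and so is the case $G=\gamma=0$. Let $r\ge1$ and assume the theorem for $r-1$. Put
\[
Q=K_{r-1}^2,\qquad P=P_r,\qquad M=M_r,\qquad\Lambda=M^{200^{r+2}},\qquad F_j=\Lambda^{c_1+5}P^{9j}
\]
for $0\le j\le J:=\lceil\ln t/\ln M\rceil$. By (\ref{hier}), $F_J\lll K$. We prove the following by induction on $j$.

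\medskip
\noindent$(\mathrm S_j)$ \emph{Consider a run in dimension at most $r$ along $W\in\Cl_r$ with time $\tau\le\min(t,M^j)$. Let $\Gamma\ge\max(G,F_j\gamma)$ be positive and put $a=\tau\Gamma$. If the run is $(1/K,\gamma)$-slow on $\Omega\supset\Ball(x_0,F_ja)$, then $\len\le(j+2)P^2a$ and $\|g_N\|\le P^2\Gamma$. Moreover,}
\begin{equation}\label{dich}
\|g_N\|\le\Gamma/P^5\qquad\text{or}\qquad\Psi_N(x_N)\le\Psi_0(x_0)-\tau\Gamma^2/P^{13}.
\end{equation}

By increasing $\gamma$ we may assume $\gamma=\Gamma/F_j$. Let $z_0$ be the proximal point of $x_0$. While the accumulated length is at most $P^4a$, we have $\Theta_{0k}\le2\tau\gamma$. Then (\ref{var}) gives, for $w\in\Omega$,
\begin{equation}\label{anchor}
\Psi_k(w)\ge\Psi_0(z_0)-\Gamma\|w-z_0\|-\Gamma a/4,\qquad\Psi_k(z_0)\le\Psi_0(z_0)+\Gamma a/4 .
\end{equation}
In the inductions below, this length bound is always available from the preceding pieces.

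The theorem follows from $(\mathrm S_J)$ with $\Gamma=\max(G,F_J\gamma)$. Only the descent in the first alternative of (\ref{dich}) needs comment. There, convexity and (\ref{anchor}) give
\[
\Psi_N(x_N)\le\Psi_0(z_0)+\Gamma a/2\le\Psi_0(x_0)-\tau G^2+\tau\Gamma^2/2,
\]
and $\Gamma^2\le G^2+F_J^2\gamma^2$ for the original $\gamma$.

\medskip
\emph{Step 0: short words.} If $\tau\le K$, then $\|\nabla^2\Psi_0\|\le1/Z$ makes the whole space flat. Lemma \ref{flat}, with $\eta=1/Q$ and with $\max(G,\Gamma/P^6)$ in place of $\Gamma$, gives $(\mathrm S_j)$. This covers $j=0$. From now on $\tau>K$.

\medskip
\emph{Step 1: a descending ramp stays bounded.} Cut $W$ as in Lemma \ref{comb}(c). There are at most $CP\ln t$ pieces. Let piece $i$ start at $y_i$. Let $\psi_i$ be the value of the current function there, and $G_i$ its slope for time $\tau_i$. Call the piece \emph{good} if its length is at most $Q\tau_iG_i$, its final gradient has norm at most $QG_i$, and $\psi_{i+1}\le\psi_i-\tau_iG_i^2/Q$.

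We claim that if all pieces before $y_i$ are good, then their total length is at most $P^2a$, and
\begin{equation}\label{ramp}
\|y_i-z_0\|\le4a,\qquad\tau_iG_i\le Ca,\qquad|\psi_i-\Psi_0(z_0)|\le Q^6a^2 .
\end{equation}
By induction on $i$, each earlier piece has length at most $CQa$ and stays within $CQa$ of $z_0$. This gives the bound on the total length, and hence (\ref{anchor}).

For $l\le i$ put $\Delta_l=\psi_l-\Psi_0(z_0)+Q^2\Gamma a\ge0$. We show that $\Delta_l\le Q^6a^2/s_l$. This holds for $l=0$, since $\psi_0-\Psi_0(z_0)\le\Gamma a+a^2/Z$. Convexity at $y_{l+1}$ gives $\Delta_{l+1}\le CQ^2aG_l+2Q^2\Gamma a$. Suppose that $\Delta_{l+1}>Q^6a^2/s_{l+1}$. As $s_{l+1}\le2\tau$, we get $G_l\ge\Delta_{l+1}/(CQ^2a)$. Since $s_{l+1}\le2s_l$, it follows that
\[
\Delta_l\ge\Delta_{l+1}+\frac{\tau_l\Delta_{l+1}^2}{CQ^5a^2}>Q^6a^2\left(\frac1{s_{l+1}}+\frac{2\tau_l}{s_{l+1}^2}\right)\ge\frac{Q^6a^2}{s_l},
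\]
a contradiction. Summation by parts now gives, over the steps before $y_i$,
\[
\sum_k\omega_k^2\|g_k\|^2\le Q^2\sum_{l<i}\tau_l^2G_l^2\le\frac{5Q^3}{P}\sum_{l<i}s_l(\Delta_l-\Delta_{l+1})\le\frac{CQ^9\ln t}{P}\,a^2\le a^2 .
\]
By convexity and (\ref{anchor}),
\[
\|x_{k+1}-z_0\|^2\le\|x_k-z_0\|^2+2\omega_k\Gamma(\|x_k-z_0\|+a)+\omega_k^2\|g_k\|^2 .
\]
So $\mu=\max_k\|x_k-z_0\|$ satisfies $\mu^2\le2a\mu+4a^2$, and $\mu\le4a$. The bound on $\tau_iG_i$ follows from (\ref{loc}) and (\ref{anchor}).

\medskip
\emph{Step 2: the ramp descends until the slope is tiny.} Put $\Gamma_0=P^2\gamma$. We claim that if $G_0,\ldots,G_i\ge\Gamma_0$ and the earlier pieces are good, then piece $i$ is good. This follows from Lemma \ref{flat}, with $\eta=1/Q$ and $G_i$ in place of $\Gamma$, once we find a flat line. If $i<P$, then $\tau_i\le C$ and every line is flat.

Otherwise the preceding $P$ pieces have times comparable to $\tau_i$. Let $I=\lceil\sqrt P\rceil$ and $E_l=\psi_{i-lI}-\psi_i$. We have $E_1\ge\gamma^2$, and $E_l\le t^3\gamma^2$ by (\ref{ramp}). So some $l\le C\ln t$ has $E_{l+1}\le2E_l$. Put $E=E_l$ and $\bar G=(Q^3E/\tau_i)^{1/2}$.

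One of the $I$ pieces between $y_{i-(l+1)I}$ and $y_{i-lI}$ descends by at most $E/I$. Let $y'$ be its endpoint. The value at $y'$ lies in $[\psi_i+E,\psi_i+2E]$, and the gradient there has norm at most $C\bar G/\sqrt I$.

Each piece between $y'$ and $y_i$ descends by at most $2E$. So it has length at most $C\tau_i\bar G$ and final gradient at most $C\bar G$. In particular $P^2\gamma\le G_i\le C\bar G$, and $\Theta\le C\tau_i\bar G/P$ on this stretch. By (\ref{var}), the function changes over the stretch by at most $C\tau_i\bar G^2/P^3\le E/2$, both at $y'$ and at $y_i$. Convexity at $y'$ now gives
\[
\varrho:=\|y'-y_i\|\ge\frac{E\sqrt I}{C\bar G}\ge P^{1/5}\tau_i\bar G .
\]
Let $z$ be the proximal point of $y_i$ for the current function. Then $\|z-y_i\|\le C\tau_i\bar G$, and
\[
D_z(y'-z)\le3E+C\tau_i\bar G^2+C\bar G\varrho\le C\bar G\varrho .
\]
By (\ref{P1}), $D_z(v)\le CP^{-1/5}\|v\|^2/\tau_i$ for $v$ parallel to $y'-z$ with $\|v\|\le\varrho/2$. Since $Q\lll P$, this line satisfies (\ref{flatness}).

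Suppose that $G_i\ge\Gamma_0$ for all pieces. The last piece has time at least $\tau/(2P)$. So $\|g_N\|\le CQP\Gamma$ by (\ref{ramp}), and the total descent is at least $\tau\|g_N\|^2/P^2$. This proves $(\mathrm S_j)$ in this case.

\medskip
\emph{Step 3: the local model.} Otherwise let $i$ be the first index with $G_i<\Gamma_0$, and let $\Psi$ be the current function at $y_i$. Move the origin to the proximal point of $y_i$, and subtract a common constant so that $\Psi(0)=0$. Then $\|\nabla\Psi(0)\|\le\Gamma_0$, $\|y_i\|\le\tau\Gamma_0$ and $\|x_0\|\le6a$. Write $D=D_0$ for $\Psi$. While the accumulated length is at most $P^4a$, (\ref{var}) gives
\begin{equation}\label{close}
|\Psi_k(x)-D(x)|\le D(x)/K+\Gamma_0\|x\|+C\tau\gamma^2\qquad(x\in\Omega).
\end{equation}

Apply Lemma \ref{scale} with $\rho_0=\Lambda^3\tau\gamma$. It gives $A$ and $\rho_*\le a/\Lambda^2$. Since $A$ has at most $r$ eigenvalues, some $X\in\{M^{200^l}:0\le l\le r\}$ leaves no eigenvalue strictly between $\lambda_1=X/\tau$ and $\lambda_2=X^{200}/\tau$. Note that $\Lambda\ge X^{40000}$.

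Let $V$ be the span of the eigenvectors with eigenvalues at most $\lambda_1$. Write $x=u+w$ with $u\in V$ and $w\in V^\perp$, and put $e=2\rho_*^2/(\Lambda\tau)$. For $\|x\|\le\rho_*$, (\ref{close}) gives
\begin{equation}\label{sand}
\Psi_k(u+w)\ge\tfrac12u^TAu+\tfrac12\lambda_2\|w\|^2-e,\qquad\Psi_k(u)\le\tfrac12u^TAu+e .
\end{equation}
Choose a power $\sigma$ of $M$ with $X^{90}\le\tau/\sigma\le X^{91}$. Then $\sigma\ge1$ because $\tau>K$. Also $\sigma\lambda_1\le X^{-89}$ and $\sigma\lambda_2\ge X^{109}$.

\medskip
\emph{Step 4: the case $V=\{0\}$.} By Lemma \ref{scale} and (\ref{P1}), $D(x)\ge\lambda_2\|x\|^2/C$ for $x\in\Omega$ with $\|x\|\ge\rho_*$. With (\ref{close}), (\ref{sand}) and convexity, we get on $\Omega$
\begin{equation}\label{stiff}
\Psi_k(x)\ge\Psi_k(0)-2e,\qquad\|x\|\le\max\left(\rho_*,\,C\|\nabla\Psi_k(x)\|/\lambda_2\right).
\end{equation}
Cut the whole word $W$ as in Lemma \ref{comb}(d). Its pieces have times at most $M^{j-1}$. Put $\Gamma_1=F_{j-1}\gamma=\Gamma/P^9$, so that $\rho_*\le\sigma\Gamma_1$.

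Consider a piece that starts at $x$ with $\|x\|\le6a$. By (\ref{loc}), we may apply $(\mathrm S_{j-1})$ with the scale $C(\|x\|/\sigma+\Gamma_1)$. The piece has length at most $P^3(\|x\|+\sigma\Gamma_1)$ and final gradient at most $CP^2(\|x\|/\sigma+\Gamma_1)$. By (\ref{stiff}), it ends in $\Ball(0,\sigma\Gamma_1)$.

After two consecutive pieces the gradient is therefore at most $CP^2\Gamma_1$. A single factor $h$ then moves the point by at most $CP^2h\Gamma_1\le a$, so the argument continues to the end of $W$.

The length after the first piece is at most $CP^5\tau\Gamma_1\le a$. For the first piece, with time $\sigma'$, the monotonicity of $\tau G_\tau$ allows the scale $a/\sigma'$. Its length is thus at most $(j+1)P^2a$. Finally $\|g_N\|\le CP^2\Gamma_1\le\Gamma/P^5$. This proves $(\mathrm S_j)$.

\medskip
\emph{Step 5: the case $V\ne\{0\}$.} Put $\eta=X^{-10}$, $b=X^{-50}\rho_*$ and $\nu=\eta\lambda_1b$. Then $\tau\nu=X^{-9}b$, $e\le\sigma\nu^2$, $\gamma\le\eta\nu$ and $\|y_i\|\le\sigma\nu$.

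Let $x=u+w$ and $v\in V$ have norms at most $\rho_*/2$, and let $g=\nabla\Psi_k(x)$. By (\ref{sand}), the function $D_x$ of $\Psi_k$ satisfies
\[
0\le D_x(v-w)\le\langle Au-g^V,v\rangle+\tfrac12\lambda_1\|v\|^2+\langle g^\perp,w\rangle-\tfrac12\lambda_2\|w\|^2+2e .
\]
Take $v=0$; then take $\|v\|=\eta b$; then add the inequalities for $\pm v$. This gives, in turn,
\begin{align}
\|w\|&\le2\|g^\perp\|/\lambda_2+\sigma\nu/2,\label{G1}\\
\|g^V-Au\|&\le\nu+(\|g^\perp\|\|w\|+2e)/(\eta b),\label{G2}\\
D_x(v-w)&\le\lambda_1\|v\|^2+\|g^\perp\|^2/\lambda_2+4e.\label{G3}
\end{align}

The part of $W$ after $y_i$ lies in $\Cl_{r-1}$ and has time at least $\tau/(2P)\ge2\sigma$. Cut it by Lemma \ref{comb}(d) for $r-1$. We show inductively that every piece and every single factor starts and ends at a point with
\begin{equation}\label{inv}
\|x\|\le b,\qquad\|w\|\le3Q\tau\nu .
\end{equation}

Consider a piece that starts at such a point. Apply (\ref{loc}) with $y=u$, using (\ref{sand}). The slope of the piece is at most $\Gamma':=C(\lambda_1b+\|w\|/\sigma)$, and $G'\le C(\|w\|/\sigma+\nu)$. At its proximal point $z'$, use (\ref{G3}) for $v$ and for $0$, together with (\ref{P1}) and (\ref{P2}). For $v\in V$ with $\|v\|\le2\eta^{-4}\sigma\Gamma'$, which is less than $\rho_*/2$, we get
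\[
D_{z'}(v)\le C\left(\lambda_1\|v\|^2+\Gamma'^2/\lambda_2+e+\xi\sigma^2\Gamma'^2\right)\le\sigma\Gamma'^2/2 .
\]
So Lemma \ref{flat} applies. The piece has length at most $b$. Its $V^\perp$ component has length at most $Q(\|w\|+\sigma\nu)$, and at its end $\|g^\perp\|\le Q(\|w\|/\sigma+\nu)$. By (\ref{G1}), it ends with $\|w\|\le\sigma\nu$.

After two consecutive pieces we therefore have $\|g^\perp\|\le2Q\nu$, and $\|g\|\le2\lambda_1b$ by (\ref{G2}). A single factor $h$ then gives $\|w\|\le\sigma\nu+2Qh\nu$. This preserves the second part of (\ref{inv}).

Now sum from $y_i$ to the end of the current piece or factor. Both $\sum\omega_k\|g_k^\perp\|$ and $\max\|w_k\|$ are at most $CQ^2\tau\nu\le X^{-8}b$. By (\ref{G2}),
\[
\sum\omega_k\|g_k^V-Au_k\|\le2X^{-6}b .
\]
We have $u_{k+1}=(I-\omega_kA)u_k-\omega_k(g_k^V-Au_k)$. By Lemma \ref{comb}(b), every product of consecutive matrices $I-\omega_kA$ has norm at most $CX$ on $V$. Hence $\|u_k\|\le CX^{-5}b$, which preserves the first part of (\ref{inv}).

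These bounds show that the length after $y_i$ is at most $b\le a$. Also $\|g_N\|\le2\lambda_1b\le\Gamma/P^5$. This proves $(\mathrm S_j)$ and the theorem.

\subsection{Proof of Theorem \ref{main}}

\emph{Normalization.} By scaling, take $L=R=1$, $x^*=0$ and $\Phi(0)=0$. Let $\chi$ be a smooth cutoff that equals $1$ on $\Ball(0,5/2)$ and is supported in $\Ball(0,3)$. Let $\vartheta$ be a smooth convex function with bounded derivatives of orders $2$ to $d$, which vanishes on $\Ball(0,2)$ and has $\nabla^2\vartheta\succeq I$ for $5/2\le\|x\|\le3$.

For a suitable $C$, the function $\tilde\Phi=\chi\Phi+C\vartheta$ is convex. It agrees with $\Phi$ on $\Ball(0,2)$, and its derivatives of orders $2$ and $d$ are bounded by a constant $c_2$. Put
\[
a=t^{1/(d-2)},\qquad\Psi(x)=\frac{a^2}{c_2Z}\,\tilde\Phi(x/a).
\]
Then $\Psi\in\mathcal F$. We run (\ref{schedule}) on $\Psi$ from a point of $\Ball(0,a)$. This corresponds to the same factors, divided by $c_2Z$, for $\tilde\Phi$.

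Let $K=K_n$. Apply Theorem \ref{stab} with a fixed function and $\gamma=0$. For a word in $\Cl_n$ with time $\tau'\le t$, started at a point with slope $G\le1/(K\tau')$, it gives
\begin{equation}\label{auto}
\len\le K\tau'G,\qquad\|g_N\|\le KG .
\end{equation}

Let $\varphi_s$ be the gradient flow of $\Psi$. Along it, neither $\|\nabla\Psi\|$ nor the distance to $0$ increases. By \cite[Th\'eor\`eme 3.2]{Brezis}, for all $y,z$ and $s>0$,
\begin{equation}\label{brezis}
\|\nabla\Psi(\varphi_sy)\|\le\|\nabla\Psi(z)\|+\|y-z\|/s .
\end{equation}

\emph{One stage.} Let $\tau=\beta^l\le t/Z$, $\Gamma=K^2a/(H\tau)$ and $\bar\Gamma=2K\Gamma$. Suppose that the stage $U_n(l)^H$ starts at $y_0$ with $\|y_0\|\le2a$ and $\|\nabla\Psi(y_0)\|\le\Gamma$. Let $y_i$ be the point after $i$ copies. We show by induction that $\|\nabla\Psi(y_i)\|\le\bar\Gamma$.

Put $\mu=\lceil K^{10}\rceil$. Since $H\ge Za$, (\ref{auto}) applies to any $2\mu$ or fewer copies started with gradient at most $\bar\Gamma$. This settles $i<2\mu$.

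Let $i\ge2\mu$ and $i'<i''\le i$. Compare the piecewise linear interpolation of the iterates from $y_{i'}$ with the flow from $y_{i'}$. By monotonicity of $\nabla\Psi$, step $k$ increases their squared distance by at most $\omega_k^2\|g_k\|(\|g_k\|+\bar\Gamma)$. Each copy has length at most $K\tau\bar\Gamma$. So up to $y_{i''}$ the distance is at most
\begin{equation}\label{track}
2K\tau\bar\Gamma\sqrt{i''-i'} .
\end{equation}

Put $i_0=0$. While $i-i_j\ge2\mu$, put $n_j=\lfloor(i-i_j)/2\rfloor$, $i_{j+1}=i_j+n_j$ and $z_{j+1}=\varphi_{n_j\tau}y_{i_j}$. By (\ref{brezis}) and (\ref{track}),
\[
\|\nabla\Psi(z_1)\|\le\min\left(\Gamma,\frac{2a}{n_0\tau}\right),\qquad\|\nabla\Psi(z_{j+1})\|\le\|\nabla\Psi(z_j)\|+\frac{CK\bar\Gamma}{\sqrt{n_j}} .
\]
The $n_j$ decrease geometrically and are at least $\mu$. At the last index $i_j$, between $\mu$ and $2\mu$ copies remain. The slope of $y_{i_j}$ for the remaining time is therefore at most $\|\nabla\Psi(z_1)\|+CK\bar\Gamma/\sqrt\mu$. Now (\ref{auto}) gives
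\[
\|\nabla\Psi(y_i)\|\le K\min\left(\Gamma,\frac{2a}{n_0\tau}\right)+\frac{C\Gamma}{K^2}\le\bar\Gamma .
\]
For $i=H$, the middle expression is at most $\Gamma/\beta$. This is the gradient hypothesis of the next stage.

\emph{All stages.} The first $2H$ unit steps stay in $\Ball(0,a)$. By the classical estimates for gradient descent, they give $\|\nabla\Psi\|\le Ca/H$, so stage $0$ can start. By (\ref{track}), each stage increases the distance to $0$ by at most $4K^4a/\sqrt H$. There are at most $\ln t$ stages, so all iterates stay in $\Ball(0,2a)$. They are therefore rescaled iterates for $\Phi$ itself.

At the end,
\[
\|\nabla\Phi\|=\frac{c_2Z}{a}\|\nabla\Psi\|\le t^{-(d-1)/(d-2)+o(1)} .
\]
Given $\epsilon'>0$, choose $m$ with $\ln(3m)/\ln\beta<1/2+\epsilon'$. By Lemma \ref{comb}(a), the size of (\ref{schedule}) is at most $t^{d/(2d-4)+\epsilon'}$ for large $t$. Choose $t$ so that this bound equals $N$, and pad the word with unit steps. These increase neither the gradient norm nor the distance to $0$.

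As $\epsilon'\to0$, the ratio of the two exponents tends to $2(d-1)/d$. This proves the residual bound. The bound on the gap follows by convexity.

\subsection{Proofs of Corollaries \ref{univ} and \ref{contr}}

For Corollary \ref{univ}, fix $d\ge3$ with $2/d\le\epsilon/4$. Let $n(N)$ be the largest $n\le N$ with $N_0(n,d,\epsilon/4)\le N$; it tends to infinity. Take the factors of Theorem \ref{main} for $n(N)$ and $L=\ln N$. A given problem, extended by dummy variables, lies in $\mathcal S_{n(N),d}(\ln N,R)$ for all large $N$.

For Corollary \ref{contr}, strong convexity gives $\|x-x^*\|\le\kappa\|\nabla\Phi(x)\|/L$. For small $\epsilon'>0$, take the least $T\ge N_0(n,d,\epsilon')$ with $T^{-2+2/d+\epsilon'}\le1/(2\kappa)$. Apply Theorem \ref{main} to each period, with $R$ equal to the current error. This is allowed because the derivative bounds persist when $R$ decreases, and the factors do not depend on $R$.

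\subsection{Proof of Theorem \ref{prox}}

The points $z^{(k)}=A^{1/2}x^{(k)}$ satisfy (\ref{iter}) for the map $\tilde f(z)=A^{1/2}g(A^{1/2}z+b)$. Its Jacobian is $A^{1/2}\,\mathrm{diag}(g')\,A^{1/2}$, which is symmetric with eigenvalues in $[0,1]$. Its $j$th derivative has norm at most $\sup|g^{(j)}|$. It has a fixed point within distance $R$ of $z^{(0)}$. So Theorem \ref{main} applies to $\tilde f$. Since $g$ is $1$-Lipschitz and $A\preceq I$,
\[
\|\hat x-f(\hat x)\|\le\|A(x^{(N)}-\hat x)\|\le\|A^{1/2}(x^{(N)}-\hat x)\|=\|z^{(N)}-\tilde f(z^{(N)})\| .
\]

\end{document}
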